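# The Sum Capacity of Layered Erasure Interference Channels without CSI at Transmitters Is NP-Hard to Compute

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-user binary layered erasure interference channel with $q$ layers, independent fading links, and channel state information (CSI) at the receivers only. Its capacity region is known when all layers are weak or all are strong. Zhu conjectured that his outer bound is tight whenever no layer is moderate, and left open the case in which all layers are moderate. We show that both cases are computationally intractable. When $q$ and the fading distributions are the input, approximating the sum capacity to within $10^{-6}$ bit is NP-hard for symmetric channels whose layers are all moderate. The same holds for channels with no moderate layer. We also disprove the conjecture unconditionally, by a family in which the conjectured sum rate exceeds the sum capacity by at least $q/24$ bits.

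## I. Introduction

The capacity region of the deterministic two-user interference channel has an explicit description [2], [3], and it explains the one-bit approximation of the Gaussian channel in [4]. The layered erasure model of Tse and Yates [5] adds fading that the transmitters cannot observe. For arbitrary fading distributions, this model gives explicit capacity regions for the broadcast channel [5] and for the one-sided interference channel [6]; see also [7].

The two-sided interference channel has resisted such a description. For symmetric single-layer channels, Vahid *et al.* [8] solved the weak and strong regimes and gave bounds in the moderate regime between them. Zhu [1] derived an outer bound for any number of layers and showed it to be tight when all layers are weak or all are strong. He asked whether it is tight when all layers are moderate, and conjectured that it is tight for every mixture of weak and strong layers. For Gaussian channels, Sebastian *et al.* [9] obtained an approximation whose gap depends on the fading distribution.

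This paper shows that, unless P = NP, neither remaining case has a capacity formula that can be evaluated in polynomial time. The proof encodes a Boolean formula in the fading distributions. If the formula is satisfiable, a Han–Kobayashi scheme attains a certain sum rate $\tau$. If it is far from satisfiable, every code falls short of $\tau$ by an absolute constant, whatever its block length and whether or not it is linear.

The closest hardness results we know concern multiple-access channels with an arbitrary transition matrix [10] and network coding on arbitrary graphs [11]. Here the topology and the input–output rule are fixed. Only the number of layers and the distributions of four independent integers can be chosen.

Section II gives the model, and Section III states the main results. Section IV treats achievability and the counterexample to the conjecture. Sections V and VI contain the proofs, and Section VII concludes.

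## II. Model and Notations

We follow [1]. The inputs are $W,X\in\mathbb F_2^q$, and $W^a=(W_1,\dots,W_a)$ denotes the top $a$ layers of $W$. The outputs are

$$Y=W^{N_{11}}\oplus X^{N_{21}},\qquad Z=W^{N_{12}}\oplus X^{N_{22}},\tag{1}$$

where sums are aligned at the least significant bit. Thus layer $l$ of a signal received at level $N$ lands on the output row of *height* $N-l+1$. We write $Y\langle K\rangle$ for $Y$ with its bottom $K$ rows removed.

The levels $N_{tr}\in\{0,\dots,q\}$ are mutually independent and i.i.d. over time. Each receiver knows its two incoming levels, and the transmitters know only their distributions. The channel is *symmetric* if $N_{11}\sim N_{22}$ and $N_{12}\sim N_{21}$. As input to an algorithm, a channel is given by four lists of $q+1$ rational probabilities.

We write $W[i]$ for the input at time $i$, $(W)^n$ for a block, and $C_{\rm sum}$ for the sum capacity. Put

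$$M_1=\mathbb E\max(N_{11},N_{21}),\qquad M_2=\mathbb E\max(N_{12},N_{22}).$$

Entropies are in bits. They are always conditioned on the levels and on the randomness of the genies introduced below.

Layer $l$ is *strong* for user 1 if $\mathsf P(N_{12}\ge l)\ge\mathsf P(N_{11}\ge l)$. It is *weak* if $\mathsf P(N_{12}\ge l)\le \mathsf P(N_{11}-N_{21}\ge l)$. Otherwise it is *moderate*, that is,

$$\mathsf P(N_{11}\ge l)>\mathsf P(N_{12}\ge l)>\mathsf P(N_{11}-N_{21}\ge l).\tag{2}$$

Exchanging the subscripts 1 and 2 gives the definitions for user 2. The phrases "all layers" and "no layer" refer to both users.

A *cut* for a receiver in state $(n_1,n_2)$ is a pair of integers $(a,b)$ with $0\le a\le n_1$ and $0\le b\le n_2$. Its height is $K=\max(n_1-a,\,n_2-b)$. The prefixes $W^a$ and $X^b$ determine all rows above height $K$, so

$$H(W^{n_1}\oplus X^{n_2})\le K+H(W^a)+H(X^b).\tag{3}$$

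The cut is *tight* for independent $W,X$ if (3) holds with equality.

## III. Main Results

**Theorem 1.** *Given a channel (1) and a rational number $\tau$, it is NP-hard to distinguish $C_{\rm sum}\ge\tau$ from $C_{\rm sum}<\tau-2\cdot10^{-6}$. This holds within each of the following classes:*

*(a) symmetric channels in which all layers are moderate;*

*(b) channels in which no layer is moderate.*

The converse behind Theorem 1 needs a few definitions. A *genie* assigns a possibly random cut $(A,B)$ to the state $(N_{11},N_{21})$, and a possibly random cut $(A',B')$ to the state $(N_{12},N_{22})$. Let $K$ and $K'$ be their heights. The genie is *balanced* if the distributions satisfy

$$P_{N_{12}}=\tfrac12(P_A+P_{A'}),\qquad P_{N_{21}}=\tfrac12(P_B+P_{B'}).\tag{4}$$

Its *value* is

$$\tau=\tfrac12\,(M_1+M_2+\mathbb EK+\mathbb EK').\tag{5}$$

Suppose that at receiver 1 the genie first draws two cuts with $A^-\le A^+$ and $B^-\le B^+$, and then selects one of them by a fair coin. The two cuts may coincide. Let $K^-\ge K^+$ be their heights. For independent $W,X$, the *defect* of the pair of cuts is

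$$K^--K^++H(W^{A^+}|W^{A^-})+H(X^{B^+}|X^{B^-})-2H\big(Y\langle K^+\rangle\,\big|\,W^{A^-},X^{B^-}\big).\tag{6}$$

It is zero when the cuts coincide. Let $\kappa$ be the minimum of the average defect over all independent $W,X\in\mathbb F_2^q$.

**Theorem 2.** *For every balanced genie of this form,*

$$C_{\rm sum}\le\tau-\kappa/12.$$

*Remark 1.* The outer bound of [1] can be evaluated in polynomial time. Unless P = NP, Theorem 1 shows that neither it nor any other polynomial-time bound is accurate to $10^{-6}$ bit throughout class (a) or class (b). This includes bounds given by efficiently constructible linear programs.

*Remark 2.* The defect vanishes only if, given the layers above the upper cut, the rows between the cuts are uniform and determine the intervening layers of both users. For one binary row, this forces one user to send a full bit and the other to send nothing. Boolean variables enter the problem in this way.

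*Remark 3.* The number of layers grows with the instance in Theorem 1. No hardness is claimed for fixed $q$.

## IV. More Discussion: Achievability and a Counterexample

### A. Attaining the Value of a Genie

Let $W_p,X_p$ be private signals that are independent given a time-sharing variable $\Theta$. All information quantities in this subsection are conditioned on $\Theta$. Put

$$G_1=H(W_p^{N_{11}}\oplus X_p^{N_{21}}),\qquad G_2=H(W_p^{N_{12}}\oplus X_p^{N_{22}}).$$

The inputs are $W=U\oplus W_p$ and $X=V\oplus X_p$, where the common signals $U,V$ are uniform and independent of everything else.

**Proposition 1.** *Suppose that every cut used by a balanced genie is tight for $(W_p,X_p)$, for each value of $\Theta$. Suppose also that*

$$M_1-G_1=M_2-G_2=:2R_c,\tag{7}$$

$$R_c\le\min\{I(U;Y|V),\,I(V;Y|U),\,I(U;Z|V),\,I(V;Z|U)\}.\tag{8}$$

*Then $C_{\rm sum}\ge\tau$. Given (7), a sufficient condition for (8) is*

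$$M_r+G_r\le2\min(\mathbb EN_{1r},\mathbb EN_{2r}),\qquad r=1,2.\tag{9}$$

*Proof.* We use the Han–Kobayashi scheme [12] with successive decoding. We have $I(U,V;Y)=M_1-G_1$ and $I(U,V;Z)=M_2-G_2$. By (7), (8) and the multiple-access coding theorem, both receivers can decode two common messages of rate $R_c$ while treating the private codewords as noise.

Each receiver then removes the common codewords and decodes its own private message. The private rates are $G_1-H(X_p^{N_{21}})$ and $G_2-H(W_p^{N_{12}})$, so the sum rate is

$$\tfrac12(M_1+M_2)+\tfrac12(G_1+G_2)-H(W_p^{N_{12}})-H(X_p^{N_{21}}).$$

Tightness and (4) give

$$G_1+G_2=\mathbb EK+\mathbb EK'+2H(W_p^{N_{12}})+2H(X_p^{N_{21}}).$$

Hence the sum rate is $\tau$. The last claim follows from $I(U;Y|V)\ge\mathbb EN_{11}-G_1$ and its three analogues. ∎

### B. The Conjecture of [1] Is False

**Theorem 3.** *Let $L\ge1$ be an integer and $q=3L$. Let both direct links be uniform on $\{0,3L\}$, and let both cross links equal $0,2L,3L$ with probabilities $\frac12,\frac14,\frac14$. Then no layer is moderate and $C_{\rm sum}=9L/4$, whereas the outer bound of [1] contains a point of sum rate $19L/8$.*

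*Proof.* For $l\le2L$ we have $\mathsf P(N_{12}\ge l)=\mathsf P(N_{11}\ge l)=\frac12$, so layer $l$ is strong. For $l>2L$ we have $\mathsf P(N_{12}\ge l)=\mathsf P(N_{11}-N_{21}\ge l)=\frac14$, so it is weak.

At each receiver use the cut $(2L,2L)$ in state $(3L,3L)$, and the cut of height zero in every other state. The direct signal is then cut at $0,2L,3L$ with probabilities $\frac12,\frac18,\frac38$. For the interfering signal the probabilities are $\frac12,\frac38,\frac18$. This genie is balanced. Since $M_r=17L/8$ and $\mathbb EK=\mathbb EK'=L/8$, Theorem 2 gives $C_{\rm sum}\le9L/4$.

Let both private signals be uniform on the last $L$ layers and zero elsewhere. All cuts are tight, $G_r=5L/8$, and $R_c=3L/4$. Both $H(Y|U)$ and $H(Y|V)$ are at least $3L/2$, and the same holds for $Z$. Each term in (8) is therefore at least $7L/8$, and Proposition 1 gives $C_{\rm sum}\ge9L/4$.

Appendix A checks that $(19L/16,19L/16)$ satisfies all the bounds of [1]. ∎

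## V. Proof of Theorem 2

### A. A Preliminary Lemma

Let $(W)^n,(X)^n$ be arbitrary input sequences. Independently of them, draw i.i.d. pairs of nested cuts, and put

$$T^\pm[i]=\big(W[i]^{A^\pm[i]},\,X[i]^{B^\pm[i]}\big).$$

Using independent coins, let $T[i]=T^+[i]$ with probability $\theta$, and $T[i]=T^-[i]$ otherwise. Let $D_i=(T[j])_{j\ne i}$.

**Lemma 1.** *The function $f(\theta)=H((T)^n)$ is concave on $[0,1]$, and*

$$f'(\theta)=\sum_{i=1}^nH\big(T^+[i]\,\big|\,T^-[i],D_i\big).\tag{10}$$

*Proof.* Give time $i$ its own parameter $\theta_i$. The entropy is affine in $\theta_i$. Since $T^-[i]$ is a function of $T^+[i]$, its slope is the $i$-th term of (10). Increasing $\theta_j$ for $j\ne i$ refines $D_i$, so it cannot increase that slope. Setting all $\theta_i=\theta$ proves both claims. ∎

This is the standard concavity of the multilinear extension of a submodular function [13]. Formula (10) is of the kind used in the area theorem [14], and the entropy leakage lemma of [8] is a single-layer relative.

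For a random level $A$, drawn i.i.d. over time, put

$$F_1(A)=\tfrac1nH\big((W^A)^n\big),\qquad F_2(A)=\tfrac1nH\big((X^A)^n\big).$$

These depend on $A$ only through its distribution.

For a balanced genie, $A'\le N_{12}$ and (4) imply $\mathsf P(A'\ge l)\le\mathsf P(A\ge l)$ for all $l$. Similarly $\mathsf P(B\ge l)\le\mathsf P(B'\ge l)$. Couple each pair by quantiles, as in [1], [6], and apply Lemma 1 to one user at a time. This gives

$$F_1(A)+F_1(A')\le2F_1(N_{12}),\qquad F_2(B)+F_2(B')\le2F_2(N_{21}).\tag{11}$$

### B. Proof

Consider a sequence of reliable codes, and put $H_Y=\frac1nH((Y)^n)$ and $H_Z=\frac1nH((Z)^n)$. Fano's inequality and the independence of the inputs give

$$R_1+R_2\le H_Y+H_Z-F_1(N_{12})-F_2(N_{21})+o(1).\tag{12}$$

Give the coin at receiver 1 bias $\theta$, and define

$$\Phi(\theta)=\theta\,\mathbb EK^++(1-\theta)\,\mathbb EK^-+f(\theta)/n.$$

The argument for (3), applied to the whole block, gives $H_Y\le\Phi(\theta)$ for every $\theta$. Put $\Delta=\Phi(\frac12)-H_Y$. Then

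$$H_Y=\mathbb EK+F_1(A)+F_2(B)-\Delta,\qquad H_Z\le\mathbb EK'+F_1(A')+F_2(B').$$

Average these with $H_Y\le M_1$ and $H_Z\le M_2$, respectively. With (11) and (12) we obtain

$$R_1+R_2\le\tau-\Delta/2+o(1).\tag{13}$$

It remains to show that $\kappa\le6\Delta$. At $\theta=\frac12$, define $w=\mathbb E[K^--K^+]$ and

$$\sigma=\frac1n\sum_iH\big(T^+[i]\,\big|\,T^-[i],D_i\big),\qquad h=\frac1n\sum_iH\big(Y[i]\langle K^+[i]\rangle\,\big|\,T^-[i],D_i\big).$$

By Lemma 1, $\Phi$ is concave and $\Phi'(\frac12)=\sigma-w$. Hence $H_Y\le\Phi(0)\le\Phi(\frac12)-\frac12(\sigma-w)$, that is,

$$\sigma-w\le2\Delta.\tag{14}$$

Next, we have

$$nH_Y\le f(\tfrac12)+\sum_iH\big(Y[i]\,\big|\,(T)^n\big).$$

When the coin at time $i$ selects $T^+[i]$, only the bottom $K^+[i]$ rows remain unknown. When it selects $T^-[i]$, the uncertainty in $Y[i]\langle K^+[i]\rangle$ must be added. Therefore

$$H_Y\le f(\tfrac12)/n+\mathbb EK^++h/2=\Phi(\tfrac12)-\tfrac12(w-h),$$

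that is,

$$w-h\le2\Delta.\tag{15}$$

Adding (14) to twice (15) gives $w+\sigma-2h\le6\Delta$.

Finally, fix $i$, the genie's choices at all other times, and the value of $D_i$. This conditions on one function of $(W)^n$ and one function of $(X)^n$, so $W[i]$ and $X[i]$ remain independent. They also remain independent of the state and cuts at time $i$. Hence $w+\sigma-2h$ is an average of (6) over product distributions, and it is at least $\kappa$. Now (13) proves the theorem. ∎

## VI. Proof of Theorem 1

### A. Preliminary Lemmas

A *triple system* has Boolean variables $1,\dots,r$ and triples $(v_{j1},v_{j2},v_{j3})$ for $j=1,\dots,m$. A variable may repeat within a triple. An assignment $\xi$ satisfies triple $j$ if $\xi(v_{j1})+\xi(v_{j2})+\xi(v_{j3})=1$ over the integers. Call the system *frustrated* if every assignment violates at least $m/57$ triples.

**Lemma 2.** *It is NP-hard to distinguish satisfiable triple systems from frustrated ones.*

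**Lemma 3.** *If each of the four fading distributions changes by at most $\varepsilon$ in total variation, then $C_{\rm sum}$ changes by at most $6q\varepsilon$.*

Both lemmas are proved in Appendix B.

### B. Tests

Fix a triple system, and put

$$k=3m+2,\qquad g=(3r+4)k,\qquad\lambda_v=(3v+2)k\quad(0\le v\le r).$$

One signal has a *clause block* on layers $a_0+1,\dots,a_1$, where $a_1=a_0+k$. The other has a *variable block* on layers $z+1,\dots,z+g$. The offsets $a_0$ and $z$ are chosen later.

A *test* $e$ consists of a shift $\delta_e$ and two cuts $(a_0+a^\pm,\,z+b^\pm)$, as listed in Table I. The second signal is received at a fixed level $c\ge z+g$, and the first at level

$$d_e=c+a_0-z+\delta_e.$$

Position $a$ of the clause block then shares a row with position $a-\delta_e$ of the variable block. In every test, $-g<\delta_e\le0$.

**Table I. The tests** ($1\le j\le m$, $1\le i\le3$).

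| Test | $(a^-,b^-)$ | $(a^+,b^+)$ | $\delta_e$ | $K^--K^+$ |
|---|---|---|---|---|
| copy $(j,i)$ | $(3j+i-4,\ \lambda_{v_{ji}})$ | $(a^-+1,\ b^-+1)$ | $a^--b^-$ | 1 |
| sum $j$ | $(3j-3,\ \lambda_0)$ | $(a^-+3,\ b^-+3)$ | $a^--b^-$ | 3 |
| pin | $(k,\ \lambda_0)$ | $(k,\ \lambda_0+3)$ | $k-2-\lambda_0$ | 2 |
| idle | $(0,0)$ | $(0,0)$ | $0$ | 0 |

A *random active test* is drawn as follows. Choose $j$ uniformly. Then choose uniformly among five tests: the three copy tests of $j$, its sum test, and the pin test.

**Lemma 4.** *If the system is frustrated, then for all independent $W,X$ the average defect of a random active test is at least $1/285$.*

*Proof.* Put $s_a=H(W_{a_0+a}|W^{a_0+a-1})$ and $t_b=H(X_{z+b}|X^{z+b-1})$. For a given test, let $h$ be the last entropy in (6).

*Copy test.* Write $s=s_{a^+}$ and $t=t_{b^+}$. We use the information combining bound [15]

$$h\le1-(1-s)(1-t).\tag{16}$$

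To verify it, let $h_2$ be the binary entropy and $*$ the binary convolution. The function $u\mapsto h_2(h_2^{-1}(u)*p)$ is convex [16], so it is at most its chord $1-(1-u)(1-h_2(p))$. Averaging over the two independent prefixes gives (16). The defect is therefore

$$1+s+t-2h\ge(1-s)(1-t)+st.\tag{17}$$

*Sum test.* Put $S_j=s_{3j-2}+s_{3j-1}+s_{3j}$ and $T_0=t_{\lambda_0+1}+t_{\lambda_0+2}+t_{\lambda_0+3}$. Since $h\le\min(3,S_j+T_0)$, the defect is at least $|S_j+T_0-3|$.

*Pin test.* Since $h\le\min(2,T_0)$, the defect is at least $|T_0-2|$.

Now set $\xi(v)=1$ with probability $1-t_{\lambda_v+1}$. The right side of (17) is exactly $\mathbb E|\xi(v_{ji})-s|$. Moreover,

$$\mathsf P(\text{triple }j\text{ is violated})\le\mathbb E\Big|\sum_{i=1}^3\xi(v_{ji})-1\Big|\le\sum_{i=1}^3\mathbb E\big|\xi(v_{ji})-s_{3j+i-3}\big|+|S_j+T_0-3|+|T_0-2|.$$

This is at most the sum of the five defects of $j$. The left side averages to at least $1/57$ over $j$, which proves the lemma. ∎

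Suppose instead that $\xi$ satisfies the system. We build private signals whose *free* layers carry independent uniform bits. All other layers are zero unless stated otherwise.

- In the clause block, position $3j+i-3$ is free exactly when $\xi(v_{ji})=1$. The last two positions are not free. Every layer after the block is free.
- In the variable block, all positions are free, with three exceptions. Positions in $(\lambda_v-k,\lambda_v]$ are not free, for $0\le v\le r$. For $v\ge1$, position $\lambda_v+1$ is free exactly when $\xi(v)=0$. Position $\lambda_0+3$ carries the sum of the two preceding bits. No layer before the block is free.

The chain rule, applied from the top row downwards, gives the following counting rule. Partition the rows into consecutive groups. The output entropy is at least the sum of the entropies of the groups, each conditioned on all layers landing above it. In particular, a row on which a free layer lands contributes one bit.

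**Lemma 5.** *Suppose that all free layers of the first signal before its clause block land above height $c-z$. Then both cuts of every test are tight for these signals.*

*Proof.* Consider an active test, and call the $K^--K^+$ rows between its cuts the *window*. Let $\lambda=b^-$. The clause block lies against an interval of positions inside $(\lambda-k,\lambda+k]$.

Above the window, no row receives two free layers, because positions $(\lambda-k,\lambda]$ are not free. These rows contribute one bit for each free layer revealed by the upper cut.

The window contributes one bit per row:

- In a copy test, exactly one of the two layers is free.
- In the pin test, both layers of the second signal are free.
- In a sum test, the second signal is uniform on the even-weight vectors of $\mathbb F_2^3$. The first has exactly one free coordinate, so their sum is uniform.

In each case the lower cut reveals exactly $K^--K^+$ more free layers than the upper cut.

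Below the window every row receives a free layer. It comes from the second signal until the clause block ends, and from the first signal afterwards. These rows contribute $K^+$ bits, so (3) is an equality for both cuts.

In the idle test, the clause block lies against positions $1,\dots,k$, all of which are free. The same count applies with an empty window. ∎

In both constructions below, the genie selects between the two cuts of a test by a fair coin. Let $\nu_1$ and $\nu_2$ be the resulting distributions of $a_0+a^\pm$ and $z+b^\pm$ for a random test. They are supported on $[a_0,a_1]$ and $[z,z+g]$. A table entry under $d_e$, $\nu_1$ or $\nu_2$ is the weight of that mixture component. When a link takes the value $d_e$, the genie knows the test $e$ that was drawn.

### C. Symmetric Channels with All Layers Moderate

Put

$$z=30g,\qquad c=z+6g,\qquad a_0=z+9g,\qquad q=z+15g,$$

and let $e$ be a random active test. The first two rows of Table II define a symmetric channel.

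**Table II. Distributions for the symmetric channel, in units of $1/54$.**

| | $z$ | $\nu_2$ | $c$ | $\nu_1$ | $a_1$ | $d_e$ |
|---|---|---|---|---|---|---|
| direct link | 0 | 0 | 27 | 0 | 0 | 27 |
| cross link | 4 | 8 | 24 | 8 | 10 | 0 |
| cut of the direct signal | 0 | 0 | 27 | 12 | 15 | 0 |
| cut of the interfering signal | 8 | 16 | 21 | 4 | 5 | 0 |

The genie acts in the same way at both receivers. Listing the direct signal first, it uses:

1. the cuts of test $e$ in state $(d_e,c)$;
2. the cut $(a_1,z)$ in state $(d_e,N)$ with $N\in[z,z+g]$;
3. the cut $(a_1,c)$ in state $(d_e,N)$ with $N\in[a_0,a_1]$;
4. the cut $(c,N)$ in every state $(c,N)$.

These rules produce the last two rows of Table II. Their average is the second row, so the genie is balanced. Let $\tau$ be its value.

*Frustrated systems.* Case 1 has probability $2/9$ at receiver 1. Theorem 2 and Lemma 4 give

$$C_{\rm sum}\le\tau-\frac{2/9}{12\cdot285}<\tau-6\cdot10^{-5}.$$

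*Satisfiable systems.* Give each private signal both a variable block and a clause block, with no free layer between the blocks. User 2 also repeats its variable block on layers $z+g+1,\dots,z+2g$. The free layers land at the following heights.

| Level | Variable block | Clause block | Later layers |
|---|---|---|---|
| $d_e$ | within $(13g,15g]$ | within $(4g,6g]$ | all heights up to $d_e-a_1$ |
| in $[a_0,a_1]$ | within $(8g,10g]$ | at most $k$ | none |
| $c$ | within $(5g,6g]$ | none | none |
| in $[z,z+g]$ | at most $g$ | none | none |

The cuts in case 1 are tight by Lemma 5. In cases 2 and 3 the cut has height $d_e-a_1>4g$. The direct signal fills every row up to this height, and the revealed free layers land on distinct higher rows. Hence these cuts are tight.

In case 4 all free layers land on distinct rows unless $N=c$. If $N=c$, the repetition reveals the variable block of user 2, and then that of user 1 can be recovered. So this cut is also tight.

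Tightness and symmetry give $G_1=G_2$, and (7) follows. Condition (9) holds because $M_r+G_r\le45g+15g=2z$. Proposition 1 gives $C_{\rm sum}\ge\tau$.

*Making all layers moderate.* Let $\eta=10^{-7}/q$. Replace each direct level by $q$ with probability $3\eta$. Replace each cross level by $q$ with probability $2\eta$, and by $0$ with probability $\eta$.

In Table II the direct link stochastically dominates the cross link, so the first inequality in (2) now holds strictly. For the second, note that every nonzero level is at least $z>q/2$. Therefore

$$\mathsf P(N_{11}-N_{21}\ge l)\le1-2\eta<1-\eta=\mathsf P(N_{12}\ge l),\qquad l\le z,$$

$$\mathsf P(N_{11}-N_{21}\ge l)\le\eta<2\eta\le\mathsf P(N_{12}\ge l),\qquad l>z.$$

By Lemma 3, the sum capacity moves by at most $1.8\cdot10^{-6}$. The threshold $\tau-1.8\cdot10^{-6}$ therefore separates the two cases as required. The channel and threshold are computable in time polynomial in $m$ and $r$, so Lemma 2 proves part (a). ∎

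### D. Channels with No Moderate Layer

Put

$$z=7000g,\qquad a_0=z+100g,\qquad c=z+202g,\qquad q=z+302g.$$

Let $e$ be the idle test with probability $8/9$, and a random active test otherwise. The first two rows of Table III define the channel.

**Table III. Distributions for the channel with no moderate layer.** Each variable is $0$ with the remaining probability $2/3$.

| User 1 | $d_e$ | $\nu_1$ | $a_1$ | User 2 | $c$ | $\nu_2$ | $z$ |
|---|---|---|---|---|---|---|---|
| $N_{11}$ | 1/3 | 0 | 0 | $N_{22}$ | 1/3 | 0 | 0 |
| $N_{12}$ | 1/6 | 1/8 | 1/24 | $N_{21}$ | 5/24 | 3/32 | 1/32 |
| $A$ | 2/9 | 5/72 | 1/24 | $B$ | 5/36 | 19/144 | 1/16 |
| $A'$ | 1/9 | 13/72 | 1/24 | $B'$ | 5/18 | 1/18 | 0 |

Now list user 1 first at both receivers. The genie uses:

1. the cuts of test $e$ in state $(d_e,c)$;
2. the cut $(a_1,z)$ in state $(d_e,N)$ with $N\in[z,z+g]$;
3. the cut of height zero in every other state.

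This gives the last two rows of Table III, so the genie is balanced. Let $\tau$ be its value.

*Classification of the layers.* For user 1, layers $l\le a_0$ are strong, since both tail probabilities equal $1/3$. For the others, use

$$\mathsf P(N_{11}-N_{21}\ge l)\ge\mathsf P(N_{21}=0)\,\mathsf P(N_{11}\ge l)=\tfrac29\mathsf P(d_e\ge l).$$

If $a_0<l\le a_1$, then $\mathsf P(d_e\ge l)=1$, and the idle test gives $\mathsf P(N_{12}\ge l)\le\frac13-\frac18\cdot\frac89=\frac29$. If $l>a_1$, then $\mathsf P(N_{12}\ge l)=\frac16\mathsf P(d_e\ge l)$. All these layers are weak.

For user 2, layers $l\le z$ are strong. For $z<l\le c$,

$$\mathsf P(N_{21}\ge l)\le\tfrac13-\tfrac1{32}-\tfrac3{32}\cdot\tfrac89=\tfrac7{32}<\tfrac29\le\mathsf P(N_{22}-N_{12}\ge l).$$

For $l>c$ we have $\mathsf P(N_{21}\ge l)=0$. Thus no layer is moderate.

*Frustrated systems.* An active test occurs at receiver 1 with probability $\frac13\cdot\frac5{24}\cdot\frac19=\frac5{648}$. Theorem 2 and Lemma 4 give

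$$C_{\rm sum}\le\tau-\frac{5/648}{12\cdot285}<\tau-2\cdot10^{-6}.$$

*Satisfiable systems.* Give user 1 the clause block, with no free layer before it. Give user 2 the variable block. The next $200g$ layers of user 2 are free if $\Theta=0$ and zero if $\Theta=1$. Its remaining layers are zero.

The cuts in case 1 are tight by Lemma 5. In case 2, user 1 fills the bottom $d_e-a_1$ rows, and no free layer of user 2 is revealed, so the cut is tight.

In case 3, either one level is zero or the state is $(N,c)$ with $N\in[a_0,a_1]$. In the latter state the free layers of user 1 have heights at most $k$, and those of user 2 have heights above $g$. Hence all cuts are tight, for both values of $\Theta$.

It remains to arrange (7). In a given state, consider the larger level minus the entropy of the sum of the private signals. Its mean at receiver $r$ is $M_r-G_r$. It is zero when both levels vanish, which has probability $4/9$ at each receiver. Otherwise, by tightness, it is within $2g$ of

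- $z+100g$, if user 1 has the larger level;
- $z+200g\,\Theta$, if user 2 has the larger level and that level is $c$;
- $z$, in the remaining case.

The first event has probabilities $1/3$ and $5/18$ at receivers 1 and 2. The second has probabilities $5/36$ and $5/18$. For fixed $\Theta$, it follows that

$$\Big|(M_1-G_1)-(M_2-G_2)-\Big(\frac{100}{18}-\frac{1000}{36}\,\Theta\Big)g\Big|\le4g.$$

The difference $(M_1-G_1)-(M_2-G_2)$ is thus positive for $\Theta=0$ and negative for $\Theta=1$. Some distribution of $\Theta$ gives (7).

Finally, $M_r+G_r\le\frac59q+302g<\frac23z$, while every link has mean at least $z/3$. So (9) holds, and Proposition 1 gives $C_{\rm sum}\ge\tau$. The construction takes polynomial time, and Lemma 2 proves part (b). ∎

## VII. Concluding Remarks

Channels whose layers are all weak or all strong have explicit capacity regions [1]. We have shown that the sum capacity is NP-hard to compute when weak and strong layers are mixed, and also when all layers are moderate. Understanding the moderate single-layer channel therefore cannot lead to an efficient general formula, unless P = NP.

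We have not optimized the constant $10^{-6}$. Our proof does not exclude a polynomial-time approximation for the binary model within some larger constant independent of $q$, and we leave that question open.

## Appendix A: The Outer Bound of [1] for the Channel in Theorem 3

Define

$$\alpha(l)=\mathsf P(N_{21}\ge l)-\mathsf P(N_{21}-N_{11}\ge l),$$

$$\beta(l)=\big[\mathsf P(N_{22}\ge l)-\mathsf P(N_{21}-N_{11}\ge l)\big]^+,$$

$$\gamma(l)=\big[\mathsf P(N_{22}-N_{12}\ge l)-\mathsf P(N_{21}-N_{11}\ge l)\big]^+.$$

The bound [1, Theorem 1] consists of the following inequalities for $0\le\mu\le\omega\le1$, together with those obtained by exchanging the users:

$$R_1+\omega R_2\le\mathbb EN_{11}+\omega\mathbb E[N_{21}-N_{11}]^++\sum_l[\omega\beta(l)-\alpha(l)]^+,$$

$$R_1+\omega R_2\le(1-\omega)\mathbb EN_{11}+\omega\mathbb EN_{21}+\sum_l[\omega\gamma(l)-\alpha(l)]^++\omega\sum_l\max\{\mathsf P(N_{11}-N_{21}\ge l),\mathsf P(N_{12}\ge l)\},$$

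$$(1+\mu)R_1+\omega R_2\le\mathbb EN_{11}+\omega\mathbb E[N_{21}-N_{11}]^++\sum_l[\omega\gamma(l)-\alpha(l)]^++\sum_l\max\{\mu\mathsf P(N_{11}\ge l),\omega\mathsf P(N_{12}\ge l)\}.$$

For our channel every right side is proportional to $L$, so take $L=1$. Then $\mathbb EN_{11}=\frac32$, $\mathbb EN_{21}=\frac54$, $\mathbb E[N_{21}-N_{11}]^+=\frac58$, and

$$\alpha=(\tfrac14,\tfrac14,\tfrac18),\qquad\beta=(\tfrac14,\tfrac14,\tfrac38),\qquad\gamma=(\tfrac18,0,\tfrac18).$$

The three right sides are

$$\tfrac32+\tfrac58\omega+\tfrac18(3\omega-1)^+,\qquad\tfrac32+\omega,\qquad\tfrac32+\tfrac{13}8\omega+\max(\tfrac\mu2,\tfrac\omega4).$$

At $R_1=R_2=19/16$, the inequalities follow respectively from

$$9\omega\le5+2(3\omega-1)^+,\qquad3\omega\le5,\qquad11\mu\le5+7\omega.$$

All three hold for $0\le\mu\le\omega\le1$. The exchanged inequalities follow by symmetry. ∎

## Appendix B: Proofs of Lemmas 2 and 3

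*Proof of Lemma 2.* Håstad [17] proved that, for every $\epsilon>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a fraction $7/8+\epsilon$ of the clauses can be satisfied. We apply a standard form of Schaefer's reduction to one-in-three satisfiability [18].

Introduce one variable for each literal, and two global variables $o,u$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, introduce four new variables $y_1,\dots,y_4$ and the seven triples

$$(o,o,u),\qquad(\ell_i,\bar\ell_i,o)\quad(i=1,2,3),$$

$$(\bar\ell_1,y_1,y_2),\qquad(y_2,\ell_2,y_3),\qquad(y_3,y_4,\bar\ell_3).$$

The first four hold exactly when $o=0$, $u=1$ and $\bar\ell_i=1-\ell_i$. Given this, the last three can be satisfied exactly when some $\ell_i$ equals 1.

A satisfiable formula therefore gives a satisfiable system. Conversely, given any assignment to the system, read a truth assignment from the positive literals. Each false clause forces a violation among its seven triples. Choose $\epsilon$ so that $(1/8-\epsilon)/7\ge1/57$. ∎

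*Proof of Lemma 3.* Ahlswede's limiting formula [19], applied to (1), gives

$$C_{\rm sum}=\lim_{n\to\infty}\max\big[H_Y+H_Z-F_1(N_{12})-F_2(N_{21})\big],$$

where the maximum is over independent input blocks of length $n$.

Change one fading distribution at one time. For any values of the levels, the entropy of the observation at that time, given the other observations, lies in $[0,q]$. Each affected block entropy therefore changes by at most $q\varepsilon$. Summing over times and links, $H_Y$ and $H_Z$ each change by at most $2q\varepsilon$, and the other two terms by at most $q\varepsilon$ each. ∎

## References

[1] Y. Zhu, "On layered erasure interference channels without CSI at transmitters," arXiv:1601.06423, 2016.

[2] A. El Gamal and M. H. M. Costa, "The capacity region of a class of deterministic interference channels," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[3] G. Bresler and D. Tse, "The two-user Gaussian interference channel: A deterministic view," *Eur. Trans. Telecommun.*, vol. 19, 2008.

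[4] R. Etkin, D. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[5] D. Tse and R. Yates, "Fading broadcast channels with state information at the receivers," arXiv:0904.3165, 2009.

[6] Y. Zhu and D. Guo, "Ergodic fading one-sided interference channels without state information at transmitters," arXiv:0911.1082, 2009.

[7] V. Aggarwal, L. Sankar, A. R. Calderbank, and H. V. Poor, "Ergodic layered erasure one-sided interference channels," arXiv:0904.1956, 2009.

[8] A. Vahid, M. A. Maddah-Ali, A. S. Avestimehr, and Y. Zhu, "Binary fading interference channel with no CSIT," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[9] J. Sebastian, C. Karakus, and S. Diggavi, "Approximate capacity of fast fading interference channels with no instantaneous CSIT," arXiv:1706.03659, 2017.

[10] F. Leditzky, M. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," *Nature Communications*, vol. 11, 1497, 2020.

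[11] M. Langberg and A. Sprintson, "On the hardness of approximating the network coding capacity," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[12] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[13] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, 2011.

[14] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[15] I. Land, S. Huettinger, P. A. Hoeher, and J. B. Huber, "Bounds on information combining," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[16] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

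[17] J. Håstad, "Some optimal inapproximability results," *J. ACM*, vol. 48, 2001.

[18] T. J. Schaefer, "The complexity of satisfiability problems," *Proc. 10th ACM Symp. Theory of Computing*, 1978.

[19] R. Ahlswede, "Multi-way communication channels," *Proc. 2nd Int. Symp. Information Theory*, 1973, pp. 23–52.
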